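# Setting Reserve Prices from Losing Bids under Arbitrary Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition.** The payoff from a reserve price depends on the winner's valuation, which an English auction never reveals. Methods that recover it assume that the analyst's covariates capture everything bidders commonly know, or they restrict what is left out. We ask what losing bids reveal when both the valuation distribution and the number of bidders vary across auctions in an arbitrary, unobserved way.

**Methodology/results.** Suppose the valuations ranked $2,\dots,k$ are observed. We prove that they confine the seller's payoff to an interval whose worst-case width is exactly $1/k$ times the reserve's markup over the seller's value. They also determine the joint law of the top valuations within $O(1/k)$ in total variation. With $T$ auctions, we derive the minimax estimation error together with its exact asymptotic constant. Per unit of markup, it is $1/(2k)$ when $T\ge4^k$ and $1/(2\log T)$ when $k\gg\log T$, with an explicit formula in between. The same formula gives the minimax regret of listing-specific reserves within a factor of four. Finally, three or more losing bids turn any fitted demand model into confidence intervals for the true payoff. These are valid however wrong the model is, and have length of order $T^{-1/2}$ when it is sufficiently accurate.

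**Managerial implications.** Recording more losing bids substitutes for knowing what makes listings different. A platform can also use those bids to audit a language model's reserve recommendations without assuming that the model has captured the relevant information.

## 1 Introduction

An English auction ends when the runner-up drops out. Its record can reveal the valuations of many losers, but not that of the winner. A seller choosing a reserve price needs exactly this missing valuation. With ordered valuations $V_{(1)}\ge V_{(2)}\ge\cdots$ and seller value $v_0$, the expected gain from offering the object at reserve $r\ge v_0$ is

$$
\Pi(r)=\mathbb E\Big[(V_{(2)}-v_0)\mathbf 1\{V_{(2)}\ge r\}+(r-v_0)\mathbf 1\{V_{(1)}\ge r>V_{(2)}\}\Big].\tag{1}
$$

The first term is observed. The second, which is the entire reason to set $r$ above $v_0$, is not.

Foster and Ødegaard (2026) address this problem for highly differentiated goods. They extend the count-free likelihood of Song (2004) to a ladder of bids $V_{(2)},\dots,V_{(k)}$ of any depth $k$, and use it to fine-tune a language model on listing descriptions. Optimality of their reserve rests on the text embedding being sufficient for the valuation distribution. They point out that residual common information, or unobserved quality that shifts both valuations and participation, can invalidate the argument. They leave open how to conduct inference on the true optimal reserve without sufficiency and correct specification.

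We show that the depth of the ladder can take the place of these assumptions. We let every auction have its own unobserved valuation distribution and bidder count, with no restriction on their joint law beyond the presence of $k$ bidders. We make three contributions.

First, we determine how much the ladder identifies. An explicit weighting of the losing bids recovers $\Pi(r)$ with error at most $(r-v_0)/(2k)$, and no method has a smaller worst-case error (Theorem 1). The order $1/k$ extends to every bounded counterfactual that depends on the top valuations (Theorem 2).

Second, we determine how much of this information a finite sample delivers. Depth and sample size combine into one *effective depth* $K(k,T)$, and the minimax error is asymptotic to $(r-v_0)/(2K)$. The minimax regret from choosing reserves is of order $1/K$ (Theorem 3).

Third, we show how a good embedding improves on this worst case without being trusted. Any fitted tail yields an upper and a lower bound on the true payoff. Their gap is observable and is bounded by a power of the model's error, with an exponent that grows with $k$ (Theorem 4).

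Section 2 reviews related work. Section 3 presents the model and the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Literature Review

Our question comes from the econometrics of ascending auctions, and our tools come from the study of mixtures through polynomial approximation.

In the first literature, Athey and Haile (2002) show that correlated private values are not identified from ascending-auction bids. One response restricts the heterogeneity that causes the correlation. It is separable in Hernández et al. (2020), Freyberger and Larsen (2022), and Cho et al. (2024). It has finite support in Luo and Xiao (2023), and it is a scalar satisfying completeness conditions in Luo et al. (2022). These papers obtain point identification. We impose none of their restrictions and compute the cost of doing without them.

The other response, which is closest to ours, bounds the seller's payoff. Quint (2008) and Aradillas-López et al. (2013) use the transaction price, the bidder count, and positive dependence. At a fixed count, those data can leave the probability in the second term of (1) anywhere between $0$ and a number exceeding $1/e$. Aradillas-López et al. narrow the bounds using variation in the observed count. Coey et al. (2017) allow asymmetric bidders, and Chesher and Rosen (2017) allow incomplete bidding. Ponomarev and Wen (2026), as described by Marla et al. (2026), study minimax regret under likelihood-ratio restrictions on the highest value. Our bounds need neither the count nor variation in it, and they shrink to a point as the ladder deepens. On the statistical side, Zincenko (2026) gives inference for revenue under independent values, and Marla et al. (2026) treat independent values censored by past reserves. Coey et al. (2021) allow dependence but observe the highest valuation.

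In the second literature, Davezies et al. (2021) use moment problems and polynomial approximation to bound average effects in panel logit models with unrestricted fixed effects. Theorem 1 is in the same spirit, with ranks in the role of time periods. Chebyshev polynomials are also central to Linial and Nisan (1990) and Wu and Yang (2019), and Tian et al. (2017) obtain a $1/k$ rate for a binomial mixing law with $k$ trials. The lower bound in Theorem 3 follows the strategy of Polyanskiy and Wu (2019) and Jana et al. (2020), who dualize Le Cam's method and study the dual by complex analysis. We add a rescaling argument that yields the exact constant for our problem at every depth. Theorem 4 builds on orthogonal scores (Chernozhukov et al. 2018) and their higher-order versions (Mackey et al. 2018). Our scores have biases of known sign, so coverage requires no condition on the accuracy of the first stage.

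## 3 Model, Identification, and Estimation

We write $b_{m,j}(s)=\binom mj s^j(1-s)^{m-j}$ for binomial probabilities and $C_m$ for the Chebyshev polynomial defined by $C_m(\cos\theta)=\cos m\theta$. Total variation distance is the largest difference between the probabilities of an event.

### 3.1 Valuations and Observed Bids

An auction has a *state* $(d,N,F)$, consisting of a description, a number of bidders, and a distribution on $[0,1]$. Given the state, the $N$ private valuations are independent draws from $F$. An *environment* is a probability law for the state. For $k\ge2$, let $\mathcal P_k$ be the set of all environments with $N\ge k$. Thus $F$ may vary without restriction among listings with the same description, and $N$ may depend on $F$ in any way.

The analyst observes $d$ and the *ladder* $(V_{(2)},\dots,V_{(k)})$. Two environments are *equivalent* if they give these observables the same law. An environment is *smooth* if $F$ almost surely has a strictly positive polynomial density.

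The seller value $v_0\in[0,1)$ is known, and the reserve does not affect the state or the valuations. A reserve $r\in[v_0,1]$ may be a function of $d$, in which case we call it a *policy*. Its payoff is (1).

To describe the top of the market, let $S(r)=F([r,1])$ and $Q(u)=\sup\{v:S(v)\ge u\}$. We can write $V_{(j)}=Q(U_{(j)})$, where $U_{(1)}<\dots<U_{(N)}$ is an ordered uniform sample given the state, and we set $U_{(N+1)}=1$. For $2\le m\le k$, define

$$
M_m=\#\{j\le m:V_{(j)}\ge r\},\qquad s_m=\min\{1,\,S(r)/U_{(m+1)}\}.
$$

The ladder reveals $\max\{M_m,1\}$, and the missing event in (1) is $\{M_m=1\}$.

**Lemma 1 (Polynomial scores).** *Let $g=\sum_{j=0}^m\beta_jb_{m,j}$ be a polynomial with $g'(0)=-m$, and put $\omega_j=\mathbf 1\{j=1\}+\beta_j$. The score*

$$
\pi^g(r)=(V_{(2)}-v_0)\mathbf 1\{V_{(2)}\ge r\}+(r-v_0)\,\omega_{M_m}
$$

*is a function of the observables, and in every environment in $\mathcal P_k$,*

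$$
\mathbb E\,\pi^g(r)-\Pi(r)=\mathbb E\big[(r-v_0)\,g(s_m)\big].\tag{2}
$$

*If $m<k$, the coefficients $\beta_j$ may be bounded functions of $d$ and $V_{(m+1)}$.*

*Proof.* See Appendix A.

The bidder count and all heterogeneity enter the bias only through the scalar $s_m\in[0,1]$. Designing an estimator therefore amounts to choosing a polynomial that has a prescribed slope at zero and is otherwise small.

### 3.2 Identification of the Seller's Payoff

Take $m=k$ and $g(s)=C_k(1-2s)/(2k)$, and denote the resulting score by $\pi_k$. Its weights are

$$
\omega_0=\omega_1=\frac1{2k},\qquad \omega_j=\frac{(-1)^j}{2k}\binom{2k}{2j}\Big/\binom kj\quad(2\le j\le k).\tag{3}
$$

**Theorem 1 (The exact value of $k-1$ losing bids).** *Let $k\ge2$ and $v_0<r<1$.*

*(i) In every environment in $\mathcal P_k$,*

$$
|\mathbb E\,\pi_k(r)-\Pi(r)|\le\frac{r-v_0}{2k}.
$$

*(ii) The supremum of $|\Pi_P(r)-\Pi_{P'}(r)|$ over equivalent $P,P'\in\mathcal P_k$ equals $(r-v_0)/k$. It is unchanged if both environments must be smooth and have $N=k$.*

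*(iii) For every $n\ge k$, the supremum over equivalent smooth environments with $N=n$ is at least $2(r-v_0)/(11k)$.*

*Proof.* See Appendix A.

The median retained depth in Foster and Ødegaard (2026) is five. At that depth, the analyst counts how many of the four losing bids reach $r$ and records $0.1$, $2.1$, $-2.1$, $0.9$, or $-0.1$ when the count is $0$, $1$, $2$, $3$, or $4$. The mean of this number is within $0.1$ of the probability that only the winner's valuation reaches $r$, in every environment.

Part (i) also holds conditionally on $d$. A seller who maximizes $\mathbb E[\pi_k(r)\mid d]$ therefore loses at most $1/k$ relative to the best policy based on the full description. Parts (ii) and (iii) show that smoothness, a known count, and a large market do not improve the order of the identification error.

Independence given the state is essential. If valuations were merely exchangeable, the winner's valuation could lie anywhere above $V_{(2)}$, however deep the ladder.

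### 3.3 Identification of Other Counterfactuals

Welfare, bidder surplus, and prices negotiated after an unmet secret reserve depend on more than the event in (1). The next result recovers the whole joint law of the top $\ell$ valuations by sliding a window of length $\ell$ down the ladder.

**Theorem 2 (The law of the top valuations).** *Let $1\le\ell<k$ and $h=k-\ell+1$. There are explicit weights $\lambda_2,\dots,\lambda_h$, depending only on $h$, such that in every environment in $\mathcal P_k$,*

$$
\operatorname{Law}(d,V_{(1)},\dots,V_{(\ell)})-\sum_{j=2}^h\lambda_j\operatorname{Law}(d,V_{(j)},\dots,V_{(j+\ell-1)})
$$

*is a nonnegative measure of mass at most $4/h$. Hence equivalent environments have laws of $(d,V_{(1)},\dots,V_{(\ell)})$ within $4/h$ in total variation.*

*Proof.* See Appendix A.

For example, the mean of any $[0,1]$-valued function of the top two valuations is identified within $4/(k-1)$. This covers every post-auction bargaining protocol whose outcome depends on those valuations. By Theorem 1(ii), the order $1/k$ is optimal for all $\ell\le k/2$.

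### 3.4 Minimax Estimation and the Reserve Policy

The weights in (3) grow exponentially with $k$, so a finite sample cannot make full use of a very deep ladder. Suppose $T$ independent auctions are observed. Let

$$
I(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big],
$$

and define the *effective depth* by

$$
K(k,T)=kx^2,\qquad x=\max\{y\in[0,1]:2kI(y)\le\log T\}.\tag{4}
$$

Since $I(x)=\sum_{i\ge1}x^{2i}/(2i(2i-1))$, the ratio $I(x)/x^2$ increases from $1/2$ to $\log2$. It follows that

$$
\min\{k,\log_4T\}\le K(k,T)\le\min\{k,\log T\}.\tag{5}
$$

Moreover, $K=k$ exactly when $T\ge4^k$, and $K/\log T\to1$ when $k/\log T\to\infty$.

For a class $\mathcal R$ of policies, the *regret* of a data-dependent choice $\hat r\in\mathcal R$ is $\sup_{r\in\mathcal R}\Pi(r)-\mathbb E\,\Pi(\hat r)$. The *pseudo-dimension* of $\mathcal R$ is the VC dimension of the sets $\{(d,v):v<r(d)\}$.

**Theorem 3 (Minimax error and regret).** *The following hold uniformly in $k\ge2$.*

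*(i) Fix $v_0<r<1$. As $T\to\infty$, with the infimum taken over all estimators,*

$$
\inf_{\hat\Pi}\ \sup_{P\in\mathcal P_k}\mathbb E_P\big|\hat\Pi-\Pi_P(r)\big|=(1+o(1))\,\frac{r-v_0}{2K(k,T)}.
$$

*(ii) Let $v_0=0$, $D\ge1$, and $T/D\to\infty$. For every countable class of pseudo-dimension at most $D$, some procedure has regret at most*

$$
\frac{1+o(1)}{K(k,T/D)}
$$

*throughout $\mathcal P_k$. For the class of all rational-valued policies on $D$ descriptions, every procedure, possibly randomized, has worst-case regret at least $(1-o(1))/\big(4K(k,T/D)\big)$.*

*Proof.* See Appendix A.

The upper bounds are attained by averaging, or maximizing the average of, a Chebyshev score of suitable degree. To first order, depth is the only constraint until $k$ reaches $\log_4T$. Beyond that point, all further bids together reduce the error by a factor of at most $\log4\approx1.39$.

In the worst case, then, the required sample size is exponential in the desired accuracy. This is where a model of the descriptions becomes valuable.

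### 3.5 Inference without Embedding Sufficiency

Let $k\ge4$, $m=k-1$, and $s=s_{k-1}$. When $F$ is continuous, $s=\min\{1,S(r)/S(V_{(k)})\}$. This is the threshold-normalized tail that Foster and Ødegaard (2026) fit with a language model and a generalized Pareto head.

Let $\hat s=\hat s(r,d,V_{(k)})\in[\kappa,1]$ be any prediction of $s$, where $\kappa>0$ is a chosen floor. We take it to be fitted on independent data and condition on that fit. Put $p=2\lfloor k/2\rfloor-2$, and measure the prediction error by

$$
\varepsilon(r)=\big(\mathbb E|1-s/\hat s|^p\big)^{1/p}.
$$

This error includes information absent from the text, information discarded by the embedding, misspecification, and first-stage sampling error. Let $\pi^+$ and $\pi^-$ be the scores of Lemma 1 for

$$
g^+(t)=\frac{m\hat s}{p}\Big(1-\frac t{\hat s}\Big)^p,\qquad g^-(t)=-mt\Big(1-\frac t{\hat s}\Big)^p.
$$

**Theorem 4 (Valid inference from any fitted model).** *The following hold in every environment in $\mathcal P_k$.*

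*(i) For every policy, $\mathbb E\,\pi^-(r)\le\Pi(r)\le\mathbb E\,\pi^+(r)$, and the two bounds differ by at most $2k\,\varepsilon(r)^p$.*

*(ii) Let $\mathcal R$ be a finite set of policies, let $\bar\pi^\pm$ denote sample means over $T$ auctions, and for $\alpha\in(0,1)$ put*

$$
z_T=\big[1+k(1+1/\kappa)^p\big]\sqrt{2\log(2|\mathcal R|/\alpha)/T}.
$$

*With probability at least $1-\alpha$, the intervals $[\bar\pi^-(r)-z_T,\ \bar\pi^+(r)+z_T]$ contain $\Pi(r)$ for all $r\in\mathcal R$. The expected difference between their endpoints is at most $2k\,\varepsilon(r)^p+2z_T$.*

*(iii) Suppose that, given $d$, the ladder has the law generated by some environment with a single continuous valuation distribution $F(\cdot\mid d)$. Then the true payoff given $d$ equals the payoff in that environment at every $r$ with $S(r\mid d)>0$.*

*Proof.* See Appendix A.

By part (ii), the policies whose upper limits reach the largest lower limit form a confidence set for the best policy in $\mathcal R$. The largest upper limit, less the lower limit of a recommended policy, bounds the loss from following that recommendation. The analyst does not need to know $\varepsilon$.

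For fixed $k$, $\kappa$, and $\mathcal R$, the intervals have length of order $T^{-1/2}$ whenever $\varepsilon=O(T^{-1/(2p)})$. Three losing bids require the familiar rate $T^{-1/4}$, and five require only $T^{-1/8}$. Any polynomial rate suffices at some finite depth.

Part (iii) shows that sufficiency can be checked for the purpose of pricing. If three losing bids are exactly consistent with it, no undetected heterogeneity can change the payoff.

## 4 Conclusion

Under unrestricted heterogeneity and participation, the valuations ranked $2,\dots,k$ determine the payoff from a reserve up to exactly $1/k$ of its markup in the worst case. With $T$ auctions, $k$ is replaced by the effective depth (4). A fitted model of the listing text can improve greatly on this guarantee, and the same bids reveal whether it has done so.

Several limits remain. First, we retain symmetric private values, bids that reveal valuations, and demand that does not respond to the reserve. Depth may vary with the state, since the scores can be applied separately at each depth. Retention rules that select on the realized valuations are not covered. Second, Theorem 1 gives the largest width of the identified set, and the set can be much smaller for a particular law of bids. Third, the regret bounds differ by a factor of four, and we do not claim that the exponent or the constants in Theorem 4 are optimal.

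## Appendix A Proofs

We use three classical inequalities.

- **Markov** (Borwein and Erdélyi 1995, Chapter 5). A polynomial $f$ of degree at most $k$ satisfies $\max_{[0,1]}|f'|\le2k^2\max_{[0,1]}|f|$.
- **Newman** (1976). If $f$ is a linear combination of $1,t^{n_1},\dots,t^{n_k}$ with distinct positive exponents, then $\max_{[0,1]}|tf'(t)|\le11(\sum_in_i)\max_{[0,1]}|f|$.
- **Bernstein** (Boas 1954, Chapter 11, applied twice). An entire function with $|G(z)|\le e^{|\operatorname{Im}z|}$ satisfies $|G''(0)|\le1$.

### A.1 Identification

**Proof of Lemma 1.** Since $g'(0)=m(\beta_1-\beta_0)$, we have $\omega_0=\omega_1$. The score therefore depends on $M_m$ only through

$$
\max\{M_m,1\}=1+\#\{2\le j\le m:V_{(j)}\ge r\},
$$

which is observed.

Next we use the Markov property of order statistics, as in Song (2004) and Foster and Ødegaard (2026). Given the state and $U_{(m+1)}$, the variables $U_{(1)},\dots,U_{(m)}$ are an ordered uniform sample on $(0,U_{(m+1)})$. Because $Q(u)\ge r$ if and only if $u\le S(r)$, the count $M_m$ is conditionally binomial with parameters $(m,s_m)$. The coefficients are fixed by this conditioning, so $\beta_{M_m}$ has conditional mean $g(s_m)$. Finally, $\{M_m=1\}=\{V_{(1)}\ge r>V_{(2)}\}$, which gives (2). ∎

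All of our lower bounds use the following duality. Let $b(s)\in\mathbb R^{k+1}$ be a probability vector, indexed by $0,\dots,k$, that depends continuously on $s\in[0,1]$. For $a\in\mathbb R^{k+1}$, write $f_a(s)=a\cdot b(s)$ and $\operatorname{osc}f_a=\max f_a-\min f_a$. For a strictly positive probability vector $w$, let $\operatorname{sd}_w(a)$ be the standard deviation of $a$ under $w$. Let $\mathbf e_j$ denote the coordinate vectors.

**Lemma 2 (Least favorable mixtures).** *Let $\delta>0$ and $\gamma\ge0$, and suppose that*

$$
\delta(a_1-a_0)\le\operatorname{osc}f_a+\gamma\operatorname{sd}_w(a)\quad\text{for all }a.\tag{6}
$$

*Then there are probability laws $\mu_0,\mu_1$ on $[0,1]$ and a vector $y$ such that*

$$
\int b\,d(\mu_1-\mu_0)=\delta(\mathbf e_1-\mathbf e_0)+y,\qquad\sum_jy_j^2/w_j\le\gamma^2.
$$

*Proof.* The vectors $\int b\,d(\mu_1-\mu_0)$ form a compact convex set with support function $\operatorname{osc}f_a$. The set $\{y:\sum y_j=0,\ \sum y_j^2/w_j\le\gamma^2\}$ is compact, convex, and symmetric, with support function $\gamma\operatorname{sd}_w(a)$. By (6) and the separation theorem, $\delta(\mathbf e_1-\mathbf e_0)$ lies in the sum of these sets. ∎

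**Proof of Theorem 1.** *Part (i).* Since $C_k'(1)=k^2$, the polynomial $g(s)=C_k(1-2s)/(2k)$ has $g'(0)=-k$. It also satisfies $|g|\le1/(2k)$ on $[0,1]$, so Lemma 1 gives the bound. Putting $s=\sin^2\theta$ and expanding $\cos2k\theta$ gives

$$
C_k(1-2s)=\sum_j(-1)^j\binom{2k}{2j}s^j(1-s)^{k-j},
$$

which yields (3). Equivalent environments share the value of $\mathbb E\,\pi_k(r)$, so the upper bound in (ii) follows.

*Lower bounds in (ii) and (iii).* Fix $N=n\ge k$ and a constant description.

*Step 1. Matching counts.* Let $b(s)$ be the law of $\min\{\operatorname{Bin}(n,s),k\}$. Then

$$
f_a(s)=a_k+\sum_{j<k}(a_j-a_k)b_{n,j}(s),\qquad f_a'(0)=n(a_1-a_0).
$$

Subtract a constant so that $\max|f_a|=\frac12\operatorname{osc}f_a$. If $n=k$, Markov's inequality gives (6) with $\gamma=0$ and $\delta=1/k$. For any $n$, the function $f_a(1-t)$ is a combination of $1,t^{n-k+1},\dots,t^n$. Newman's inequality at $t=1$ then gives (6) with $\gamma=0$ and $\delta=2/(11k)$.

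By Lemma 2, there are two mixing laws $\mu_0,\mu_1$ for $s$ under which a count $M\sim\operatorname{Bin}(n,s)$ has the same probabilities of $\{M\le1\}$, of $\{M\ge k\}$, and of each value in between. Their probabilities of $\{M=1\}$ differ by $\delta$.

*Step 2. Removing the information in bid levels.* Fix increasing diffeomorphisms $\phi_-:\mathbb R\to(0,r)$ and $\phi_+:\mathbb R\to(r,1)$. In environment $i$, draw $s\sim\mu_i$ and, independently, two independent variables $Y,Y'$ uniform on $[-A,A]$. Given these, each bidder draws a standard exponential $E$. Her valuation is $\phi_+(Y'+E)$ with probability $s$ and $\phi_-(Y-E)$ otherwise. Let $M$ count the valuations above $r$. Given $M$, the law of the ladder does not depend on $i$.

If $M=0$, delete the winner, who has the smallest exponential draw $E_*$. By memorylessness, the other $n-1$ valuations are distributed as the losers' valuations when $M=1$, with $Y$ replaced by $Y-E_*$. Similarly, if $M>k$, let $E^*$ be the $(k+1)$th largest draw in the upper group. The top $k$ valuations are distributed as when $M=k$, with $Y'$ replaced by $Y'+E^*$.

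An independent shift $Z$ changes the uniform law on $[-A,A]$ by at most $\mathbb E|Z|/(2A)$ in total variation. By Step 1, the two ladder laws are therefore within $O(1/A)$ of each other as $A\to\infty$ with $n$ fixed. The probabilities of $\{V_{(1)}\ge r>V_{(2)}\}$ still differ by $\delta$.

*Step 3. Smoothing.* Let $\mathcal D$ be a countable set of strictly positive polynomial densities that is $L^1$-dense among all densities on $[0,1]$. Replace each valuation density from Step 2 by the first member of $\mathcal D$ within $1/A$ of it. This changes the law of the valuations by at most $n/A$ in total variation.

*Step 4. Exact equivalence.* Let $\Delta=\{1>v_2>\dots>v_k>0\}$, and let $\psi(f)\in L^1(\Delta)$ be the ladder density of $n$ independent draws from $f$. We claim that, for a constant $c_n$, every $\varphi\in L^1(\Delta)$ can be written as

$$
\varphi=\sum_{f\in\mathcal D}\alpha_f\,\psi(f),\qquad\sum_f|\alpha_f|\le c_n\|\varphi\|_1.\tag{7}
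$$

Consider the uniform density on a closed box $J_2\times\dots\times J_k\subset\Delta$. Choose an interval $J_1$ above $J_2$ and intervals $J_{k+1},\dots,J_n$ below $J_k$, and let $u_i$ be the uniform density on $J_i$. The box density is the ladder density of the symmetrization of $u_1\otimes\dots\otimes u_n$. By polarization, that symmetrization equals

$$
\frac1{n!}\sum_{\emptyset\ne B\subseteq\{1,\dots,n\}}(-1)^{n-|B|}|B|^n\Big(\frac1{|B|}\sum_{i\in B}u_i\Big)^{\otimes n}.
$$

The absolute values of the coefficients sum to at most $(2n)^n$. Step functions on such boxes are dense in $L^1(\Delta)$, and $\psi$ is continuous in $L^1$. Hence every $\varphi$ lies within $\|\varphi\|_1/2$ of a finite combination of the $\psi(f)$, $f\in\mathcal D$, whose absolute coefficients sum to at most $2(2n)^n\|\varphi\|_1$. Iterating on the remainder proves (7).

Apply (7) to the ladder density of environment 1 minus that of environment 0. Integration gives $\sum\alpha_f=0$, so the positive and negative parts $\alpha^+,\alpha^-$ have the same mass, which is $O(1/A)$. Add $\alpha^+$ to the law of $F$ in environment 0, add $\alpha^-$ in environment 1, and renormalize. The resulting smooth environments are exactly equivalent.

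The first term of (1) is then common to them, so their payoffs differ by $(r-v_0)(\delta+O(1/A))$. Letting $A\to\infty$ completes the proof. ∎

**Proof of Theorem 2.** Condition on the state and $U_{(k+1)}$. The ratios $X_j=U_{(j)}/U_{(k+1)}$, $j\le k$, form an ordered uniform sample on $(0,1)$. For $1\le j\le h$, the window $(X_j,\dots,X_{j+\ell-1})$ has density

$$
\frac{k!\,x_1^{j-1}(1-x_\ell)^{h-j}}{(j-1)!\,(h-j)!}=\frac{k!}{(h-1)!}(x_1+1-x_\ell)^{h-1}\,b_{h-1,j-1}\Big(\frac{x_1}{x_1+1-x_\ell}\Big)\tag{8}
$$

on $0<x_1<\dots<x_\ell<1$. Let $h'=\lceil h/2\rceil$, let $\mathrm{Le}_i$ be the Legendre polynomials, and put

$$
R(t)=\frac1{h'^2}\sum_{i=0}^{h'-1}(2i+1)\,\mathrm{Le}_i(1-2t).
$$

Then $R(0)=1$, and orthogonality gives $\int_0^1R^2=1/h'^2$. Since $R^2$ has degree at most $h-1$, we can write $R^2=\sum_{i=0}^{h-1}\beta_ib_{h-1,i}$. Here $\beta_0=1$ and $\sum_i\beta_i=h\int_0^1R^2\le4/h$.

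By (8), the combination of the window densities with coefficients $\beta_{j-1}$ is a nonnegative factor times a value of $R^2$. It is therefore a nonnegative measure of mass $\sum_i\beta_i$. Push it forward by applying $x\mapsto Q(xU_{(k+1)})$ to each coordinate, adjoin $d$, and average over the conditioning variables. This proves the first claim with $\lambda_j=-\beta_{j-1}$.

Windows $2,\dots,h$ are observed. Under equivalent environments, the laws of the first window thus differ by the difference of two nonnegative measures, each of mass at most $4/h$. ∎

### A.2 Minimax Estimation

Write $L=\frac12\log T$. We repeatedly use the identity

$$
|s|+|1-s|=\cosh(2\operatorname{Im}\theta)\qquad\text{for }s=\sin^2\theta,\ \theta\in\mathbb C.\tag{9}
$$

We also use $I(x)=\sup_{\tau\ge0}(x\tau-\log\cosh\tau)$, where the supremum is attained at $\tau=\operatorname{artanh}x$ if $x<1$.

**Lemma 3 (Size of the weights).** *If $1\le q\le m$ and $C_q(1-2s)=\sum_ja_jb_{m,j}(s)$, then $|a_j|\le(m+1)e^{mI(q/m)}$ for all $j$.*

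*Proof.* Write any complex $s$ as $\sin^2\theta$, and let $\tau=2|\operatorname{Im}\theta|$. By (9),

$$
|C_q(1-2s)|=|\cos2q\theta|\le e^{q\tau}\le e^{mI(q/m)}(|s|+|1-s|)^m.
$$

Substituting $s=z/(1+z)$ gives $\big|\sum_ja_j\binom mjz^j\big|\le e^{mI(q/m)}(1+|z|)^m$. Cauchy's estimate on the circle $|z|=t/(1-t)$ yields $|a_j|\,b_{m,j}(t)\le e^{mI(q/m)}$ for $0<t<1$, and by continuity at the endpoints. At $t=j/m$, the value $j$ is a mode of the binomial law, so $b_{m,j}(t)\ge1/(m+1)$. ∎

The next lemma is the converse. It shows that no polynomial with coefficients of order $\sqrt T$ does better to first order.

**Lemma 4 (Markov's inequality with bounded weights).** *Fix $c>0$. If $f=\sum_{j=0}^ka_jb_{k,j}$ satisfies $|f|\le1$ on $[0,1]$ and $|a_j|\le c\sqrt T(j+1)^2$ for all $j$, then*

$$
|a_1-a_0|\le(2+o(1))K(k,T)
$$

*as $T\to\infty$, uniformly in $k\ge2$ and $f$.*

*Proof.* Suppose instead that $|a_1-a_0|\ge2(1+\eta)K$ along a sequence with $T\to\infty$, for some fixed $\eta>0$. Let $x$ be as in (4). Markov's inequality gives $|a_1-a_0|\le2k$, so $x^2\le1/(1+\eta)$. Hence $kI(x)=L$, and $\tau=\operatorname{artanh}x$ is bounded along the sequence. Define

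$$
H=kx\tau=L+k\log\cosh\tau,\qquad G(z)=f\Big(\sin^2\frac z{2kx}\Big)e^{-z^2/H^2}.
$$

Then $H\to\infty$. The entire function $G$ is bounded on the strip $|\operatorname{Im}z|\le H$, and $|G|\le1$ on the real line.

On the lines $|\operatorname{Im}z|=H$, put $s=\sin^2(z/2kx)$. By (9), $|s|+|1-s|=\cosh\tau$. Since $|\sin\theta|\le|\theta|\cosh(\operatorname{Im}\theta)$ and $K\ge1$ for large $T$,

$$
k|s|\le\frac{|z|^2\cosh^2(\tau/2)}{4K}\le c_1|z|^2,
$$

where $c_1$, like $c_2$ below, is constant along the sequence. With $M\sim\operatorname{Bin}(k,|s|/\cosh\tau)$, the bound on the coefficients gives

$$
|f(s)|\le c\,e^L(\cosh\tau)^k\,\mathbb E(M+1)^2\le c\,e^H(2+k|s|)^2.
$$

On the same lines, $|e^{-z^2/H^2}|=e^{1-(\operatorname{Re}z)^2/H^2}$. It follows that $|G|\le c_2H^4e^H$ there.

Hadamard's three-lines theorem, applied above and below the real axis, now gives

$$
|G(z)|\le\exp\Big\{\Big(1+\frac{\log(c_2H^4)}H\Big)|\operatorname{Im}z|\Big\}\qquad\text{for }|\operatorname{Im}z|\le H.
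$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function bounded by $e^{|\operatorname{Im}z|}$. Bernstein's inequality implies $\limsup|G''(0)|\le1$ along that subsequence. However,

$$
G''(0)=\frac{f'(0)}{2k^2x^2}-\frac{2f(0)}{H^2}=\frac{a_1-a_0}{2K}+o(1),
$$

whose modulus is at least $1+\eta-o(1)$. This is a contradiction. ∎

**Proof of Theorem 3.** Fix $\eta\in(0,1)$. In each part we take the large-sample limit first and then let $\eta\to0$.

*Upper bound in (i).* Use the depth $m=\min\{k,\lceil L^2\rceil\}$. If $m<k$, both $K(m,T)$ and $K(k,T)$ equal $(2+o(1))L$. Their ratio therefore tends to one in all cases.

Let $q$ be the largest integer in $[0,m]$ with $mI(q/m)\le(1-\eta)L$, and let $x$ be given by (4) at depth $m$. If $q=m$, then $q^2/m=K(m,T)$. Otherwise, convexity gives $I((1-\eta)x)\le(1-\eta)I(x)$, so $q+1>(1-\eta)mx$. In that case $m\log2>(1-\eta)L$, and (5) shows that $mx\ge K(m,T)\to\infty$. Either way,

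$$
q^2/m\ge(1-\eta)^2(1-o(1))K(k,T).\tag{10}
$$

Apply Lemma 1 to $g(s)=mC_q(1-2s)/(2q^2)$, which has $g'(0)=-m$. The bias of the score is at most $(r-v_0)m/(2q^2)$. By Lemma 3, its weights are bounded by $1+m^2e^{(1-\eta)L}$. The sample mean of the score thus has standard deviation $O(L^4e^{-\eta L})$, which is $o(1/K)$ because $K\le2L$. Together with (10), this proves the upper bound.

*Lower bound in (i).* Take $N=k$ and $b(s)=(b_{k,j}(s))_j$. Let $\nu$ put mass proportional to $1/((j+1)(j+2))$ at $j/k$ for $0\le j\le k$, and let $w=\int b\,d\nu$. A $\operatorname{Bin}(k,j/k)$ variable has mode $j$ and is below $2j+2$ with probability at least $1/2$. Hence $b_{k,j}(j/k)\ge1/(4(j+1))$ and

$$
w_j\ge\frac1{8(j+1)^3}.
$$

We verify (6) with $\gamma=\eta/\sqrt T$ and $\delta=(1-\eta)/K$. Scale a nonconstant $a$ so that the right side of (6) equals $2$, and add a constant so that $|f_a|\le1$. The mean of $a$ under $w$ is $\int f_a\,d\nu\in[-1,1]$. Therefore

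$$
|a_j|\le1+\frac2{\gamma\sqrt{w_j}}\le\frac7\eta\sqrt T\,(j+1)^2.
$$

Lemma 4 gives $\delta(a_1-a_0)\le2$ for large $T$, as required.

Take $\mu_0,\mu_1,y$ from Lemma 2, and let $P^i$ be the law of $M\sim\operatorname{Bin}(k,s)$ when $s\sim(1-\eta)\mu_i+\eta\nu$. Then

$$
P^1-P^0=(1-\eta)\big[\delta(\mathbf e_1-\mathbf e_0)+y\big],\qquad P^i\ge\eta w,\qquad\sum_j|y_j|\le\gamma.\tag{11}
$$

Merging the cells $0$ and $1$ removes the term in $\delta$. Since $(y_0+y_1)^2/(w_0+w_1)\le y_0^2/w_0+y_1^2/w_1$, the two laws of $\max\{M,1\}$ have $\chi^2$ divergence at most $\gamma^2/\eta=\eta/T$. Their $T$-fold products are thus within $\frac12\sqrt{e^\eta-1}\le\sqrt\eta$ in total variation.

Let each valuation be $1$ with probability $s$ and $0$ otherwise. The ladder is a function of $\max\{M,1\}$, and by (11) the two payoffs differ by at least $(1-\eta)\delta(r-v_0)-\gamma$. Le Cam's two-point inequality shows that every estimator has worst-case risk at least

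$$
\tfrac12\big[(1-\eta)\delta(r-v_0)-\gamma\big](1-\sqrt\eta).
$$

Because $\gamma=o(1/K)$, this proves (i).

*Upper bound in (ii).* Construct the score above with $T/D$ in place of $T$, so that $e^{-L}=\sqrt{D/T}$. It can be written as

$$
V_{(2)}\mathbf 1\{V_{(2)}\ge r(d)\}+\omega_1r(d)+\sum_{j=2}^m(\omega_j-\omega_{j-1})\,r(d)\mathbf 1\{V_{(j)}\ge r(d)\}.
$$

As $r$ ranges over $\mathcal R$, the functions $r(d)$ and $\mathbf 1\{V_{(j)}\ge r(d)\}$ form classes bounded by one with uniform $L^2$ entropy $O(D\log(2/u))$ at scale $u\le1$. Their products have the same property. Each such class therefore has expected uniform sampling deviation $O(\sqrt{D/T})$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

The expected uniform deviation of the score is consequently $O(m^3e^{-\eta L})=o(1/K)$. A policy that maximizes the sample mean of the score to within $D/T$ has regret at most $D/T$ plus twice this deviation plus twice the maximal bias. The last term is at most $m/q^2$, and (10) completes the bound.

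*Lower bound in (ii).* Construct $P^0,P^1$ with $T/D$ in place of $T$, and let $\bar P$ be their average. Replace the low valuation $0$ by $u=\bar P_1/(\bar P_0+\bar P_1)$. By (11), $u\in(0,1)$ when $T/D$ is large.

Under $P^i$, every reserve in $[0,u]$ earns $u(P_0^i+P_1^i)+P^i(M\ge2)$. Every reserve in $(u,1]$ earns at most $P_1^i+P^i(M\ge2)$, with equality at $1$. The advantage of reserve $1$ over reserve $0$ is thus

$$
A_i=(1-u)P_1^i-uP_0^i.
$$

The choice of $u$ gives $A_0=-A_1$, and (11) gives $A_1-A_0\ge(1-\eta)\delta-\gamma$. A reserve on the wrong side of $u$ therefore loses at least $[(1-\eta)\delta-\gamma]/2$.

Let $d$ be uniform on $D$ descriptions, and assign $P^0$ or $P^1$ to each description by an independent fair coin. Changing one coin changes the law of one observed auction by $\chi^2$ divergence at most $(1/D)(\eta D/T)=\eta/T$. For each description, any procedure then chooses the wrong side with probability at least $(1-\sqrt\eta)/2$. Its regret, averaged over the coins, is at least

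$$
\tfrac14\big[(1-\eta)\delta-\gamma\big](1-\sqrt\eta),
$$

which proves (ii). ∎

### A.3 Inference

**Proof of Theorem 4.** *Part (i).* Both $g^+$ and $g^-$ have derivative $-m$ at zero and degree at most $p+1\le m$. Since $t^i=\sum_j\big[\binom ji/\binom mi\big]b_{m,j}(t)$, each coefficient $\beta_j$ is bounded in absolute value by the sum of the absolute monomial coefficients. Hence

$$
|\beta_j|\le m(1+1/\kappa)^p,\tag{12}
$$

and Lemma 1 applies. Because $p$ is even, $g^-\le0\le g^+$ on $[0,1]$, and (2) gives the two bounds. Their difference is

$$
m\,\mathbb E\big[(r-v_0)(s+\hat s/p)(1-s/\hat s)^p\big]\le2k\,\varepsilon(r)^p.
$$

*Part (ii).* By (12), both scores are bounded in absolute value by $1+k(1+1/\kappa)^p$. Hoeffding's inequality shows that each of the $2|\mathcal R|$ endpoints fails with probability at most $\alpha/(2|\mathcal R|)$. The bound on the expected difference follows from part (i).

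*Part (iii).* Condition on $d$. Take $\kappa=S(r\mid d)$, and set $\hat s=S(r\mid d)/S(V_{(k)}\mid d)$ if $V_{(k)}<r$ and $\hat s=1$ otherwise. In the environment with the single distribution $F(\cdot\mid d)$, we have $s=\hat s$ almost surely, so both score means equal that environment's payoff. The scores are observable and therefore have the same means in the true environment. By part (i), the true payoff lies between them. ∎
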